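# The Price of a Closed Form: A Worst-Case Study of Regularization with Informative Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For isotropic features, the best regularization parameter of maximum a posteriori (MAP) regression is an explicit function of the noise level and the prior mismatch. We determine how well any such formula can perform when the covariance has condition number at most $K$. For $K\ge4$, every rule that is continuous in the prior center has, in the worst case, an asymptotic test risk at least $K^2/(8(K-2))$ times the optimally tuned one, even if it knows the teacher. This constant is exact. It also governs all data-driven rules that admit a deterministic equivalent. The isotropic formula loses $(1+o(1))K/4$, so for large $K$ continuous rules can improve on it by a factor of two and no more. Discontinuous rules do better: with $k$ scalar summaries of the mismatch, the optimal loss is of order $K^{2/(3k)}$.

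**Keywords:** ridge regression, informative priors, lower bounds, random matrix theory

## 1. Introduction

A regression that shrinks toward a prior guess $\Theta_0$ needs a rule for the shrinkage strength $\lambda$. Tiomoko and Schnoor [1] compute the asymptotic test risk of this estimator. For identity covariance, they tune $\lambda$ by a closed form in the noise variance $\sigma^2$ and the mismatch $S$, both read off the training curve. For general covariance, they observe that $S$ splits into several scalars and that the closed form disappears. We ask how much of their guarantee any replacement can retain.

Closed-form ridge penalties go back to [2, 3]. The isotropic formula is optimal for identity covariance [4], for any covariance when the signal is isotropically random [5], and asymptotically for most fixed signals [6]. Alignment between signal and covariance moves the optimum and can change its sign [7, 8, 9]. Cross-validation finds the optimum asymptotically [10], although its objective can have several local minima [11]. Recent work [12] compares numerical tuning with the signal-to-noise rule experimentally. We know of no earlier sharp worst-case bound for the isotropic formula, nor of a lower bound covering all continuous formulas. Our results are:

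1. **Exact limit for continuous rules.** Their best worst-case risk ratio is $K^2/(8(K-2))$ for $K\ge4$. A convexified risk attains it, and the same constant applies to data-driven rules with a deterministic equivalent.
2. **Loss of the isotropic rule.** It is $K/4+O(\sqrt K)$, asymptotically twice this limit.
3. **Value of each scalar.** Rules that see $k$ scalar summaries of the mismatch, and may be discontinuous, have optimal loss $\Theta(K^{2/(3k)})$.

We borrow three general ideas. Quasiconvexity of convex-over-concave ratios comes from fractional programming [13]. Connectedness arguments against concentrated outputs appear in the theory of replicable learning [14, 15]. Fooling linear measurements with a kernel vector is standard in information-based complexity [16].

## 2. Assumptions and Setup

We observe $n$ independent pairs $\mathbf y=\Theta_\star^\top\mathbf x+\boldsymbol\varepsilon$. The features $\mathbf x\in\mathbb R^d$ are centered with covariance $\Sigma$, and the noise $\boldsymbol\varepsilon\sim\mathcal N(0,\sigma^2I_q)$ is independent of them. Collecting the samples as columns of $\mathbf X$ and $\mathbf Y$, the MAP estimator is
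$$
\Theta_\lambda=\arg\min_\Theta\ \tfrac1n\|\mathbf Y-\Theta^\top\mathbf X\|_F^2+\lambda\|\Theta-\Theta_0\|_F^2 .
$$
We allow $\lambda\in[0,\infty]$, with the endpoints defined as limits. Let $(\mu_i,\mathbf e_i)$ be the eigenpairs of $\Sigma$, and put
$$
c=\frac dn,\qquad s_i=\frac1q\|(\Theta_\star-\Theta_0)^\top\mathbf e_i\|^2,\qquad S=\sum_i s_i .
$$

**Assumption 1 (Spectrum).** All $\mu_i$ lie in $[1,K]$, and $\sigma^2,S>0$.

This assumption is in force throughout. The lower endpoint $1$ only fixes the units. Define the following functions of $\kappa$:
$$
u_\mu=\frac{\kappa}{\mu+\kappa},\quad v_\mu=1-u_\mu,\quad B=\sum_i\mu_is_iu_{\mu_i}^2,\quad N=\sigma^2+B,\quad D=1-\frac1n\sum_iv_{\mu_i}^2 .
$$
The test risk formula of [1, Theorem 1] simplifies to
$$
\mathcal R=\frac ND,\qquad \lambda=\kappa\Big(1-\frac1n\sum_iv_{\mu_i}\Big).\tag{1}
$$
Let $\kappa_0=0$ if $c\le1$, and otherwise let $\kappa_0$ solve $\sum_iv_{\mu_i}=n$. As $\kappa$ runs over $[\kappa_0,\infty]$, $\lambda$ increases from $0$ to $\infty$. We use the two parameters interchangeably. Note that $N$ and $D$ increase with $\kappa$, while $N/\kappa^2$ decreases.

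**Definition 1 (Rules and Loss).** The *loss* of $\lambda$ is $\mathcal R(\lambda)/\min\mathcal R$. A *rule* assigns a value of $\lambda$ to each problem $(n,\Sigma,\Theta_\star,\Theta_0,\sigma^2)$. Its *worst-case loss* is the supremum of its loss over all problems. It is *continuous* if it is continuous in $\Theta_0$ when everything else is fixed.

The loss concerns the formula (1). To relate it to the realized error
$$
\mathcal E(\lambda)=\sigma^2+\tfrac1q\|\Sigma^{1/2}(\Theta_\lambda-\Theta_\star)\|_F^2,
$$
Theorem 2 uses one more assumption.

**Assumption 2 (Asymptotics).** The features are Gaussian, $q$ and $\sigma^2$ are fixed, $S$ is bounded, and $d/n$ converges to a limit in $(0,\infty)\setminus\{1\}$.

Under it, $\mathcal E(\lambda)-\mathcal R(\lambda)\to0$ in probability for each fixed $\lambda\in(0,\infty)$. This is [9, Proposition 1], applied to each column of $\Theta_\star-\Theta_0$.

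**Limit designs.** Our examples use a ratio $c\ne1$ and a finitely supported probability measure $H$ on $[1,K]$. We replace $\frac1n\sum_i$ by $c\int dH$, and let the mismatch sit on any fixed finite subset of $[1,K]$. Actual designs approximate this: use each point of that subset once as an eigenvalue, and distribute the other eigenvalues asymptotically according to $H$.

Along this approximation $D$ converges uniformly, and its limit is positive at the limiting $\kappa_0$. The left endpoint of the range of $\kappa$ is eventually $0$ if $c<1$, and converges to $\kappa_0>0$ if $c>1$. By the monotonicity of $N$ and $N/\kappa^2$, the actual loss of $\kappa$ is therefore within a factor $1+o(1)$ of the limiting loss of $\max(\kappa,\kappa_0)$. This is uniform in $\kappa$, the mismatch and the noise, so lower bounds may be proved on limit designs.

## 3. Main Results

Define
$$
\rho(K)=\frac1{1-(1-4/K)_+^2}=
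\begin{cases}1,&K\le4,\\[1mm] \dfrac{K^2}{8(K-2)},&K\ge4.\end{cases}
$$

**Theorem 1 (Continuous Rules).** *Every continuous rule has worst-case loss at least $\rho(K)$. Equality is attained by a rule that is jointly continuous in $(\Sigma,\Theta_\star,\Theta_0,\sigma^2)$.*

For example, $\rho(100)\approx12.8$. The optimal rule minimizes a modified risk. For $1\le\mu<K$, set
$$
p_\mu=\frac{\mu}{K-\mu},\qquad h_\mu=u_\mu-u_K-p_\mu ,
$$
and let $h_K=0$. Define
$$
\widetilde N=\sigma^2+\sum_i\mu_is_i\big[u_{\mu_i}^2-(h_{\mu_i})_+^2\big],\qquad \widetilde{\mathcal R}=\widetilde N/D .
$$

**Lemma 1 (Convexification).** *We have $\widetilde{\mathcal R}\le\mathcal R\le\rho(K)\widetilde{\mathcal R}$. On $[\kappa_0,\infty]$, the sublevel sets of $\widetilde{\mathcal R}$ are intervals, and $\widetilde{\mathcal R}$ has exactly one local minimizer.*

*Proof.* Put $\Delta=u_\mu-u_K\ge0$ and $\tau=1-v_K^2$, which increases with $\kappa$. For $\mu<K$ we have $v_\mu u_K=p_\mu\Delta$ and $\Delta^2=u_\mu^2-\tau+2v_\mu u_K$. Hence
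$$
u_\mu^2-h_\mu^2=\tau-p_\mu^2.\tag{2}
$$
Also,
$$
1-\frac{h_\mu}{u_\mu}=\frac{K(\mu+\kappa)^2}{(K-\mu)\,\kappa\,(K+\kappa)}\ge\frac{4\mu}K.\tag{3}
$$
The inequality is AM–GM applied to $K(\mu+\kappa)=(K-\mu)\kappa+\mu(K+\kappa)$. Thus $(h_\mu)_+\le(1-4\mu/K)_+u_\mu$, which proves the first claim.

We next show that $u_\mu^2-(h_\mu)_+^2$ is convex in $\tau$. It is continuously differentiable, and by (2) it is affine where $h_\mu>0$. Where $h_\mu\le0$, its $\tau$-derivative is $u_\mu^2v_\mu/(u_Kv_K^2)$, and
$$
\frac{d}{d\log\kappa}\log\frac{u_\mu^2v_\mu}{u_Kv_K^2}=1-3\Delta .
$$
If $\mu\le K/4$, then $\Delta\le p_\mu\le1/3$ on this set. If $\mu\ge K/4$, then $\Delta\le(\sqrt K-\sqrt\mu)/(\sqrt K+\sqrt\mu)\le1/3$ everywhere. So $\widetilde N$ is convex in $\tau$, strictly so when all $\mu_i=K$.

The $\tau$-derivative of $-v_\mu^2$ is $u_\mu v_\mu^2/(u_Kv_K^2)$, whose logarithmic derivative in $\log\kappa$ is $-3\Delta$. So $D$ is concave in $\tau$, strictly so when some $\mu_i<K$.

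Therefore $\widetilde N-rD$ is strictly convex in $\tau$ for every $r>0$, and $\{\widetilde{\mathcal R}\le r\}$ is an interval. A local minimizer of $\widetilde{\mathcal R}$ with value $r$ is a local minimizer of $\widetilde N-rD$ with value $0$. It is then the only point where $\widetilde{\mathcal R}\le r$. ∎

For the lower bound, we find a value of $\kappa$ that is always bad and that a good rule would have to cross.

**Lemma 2 (Barrier).** *Let $K>4$ and $\epsilon>0$. There are a limit design, a value $\kappa^\dagger$, and a continuous path of mismatches indexed by $t\in[0,1]$, with $\sigma^2=1$, such that the loss exceeds $\rho(K)-\epsilon$*

*(a) at $\kappa^\dagger$, for every $t$;*

*(b) at every $\kappa\le\kappa^\dagger$, for $t=0$;*

*(c) at every $\kappa\ge\kappa^\dagger$, for $t=1$.*

*Proof.* Write $\rho=\rho(K)$ and $p=1/(K-1)$. Take
$$
H=\delta_K,\qquad c=\frac1{1-p^2},\qquad \kappa^\dagger=\frac K{K-2}.
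$$
Then $\kappa_0=1/(K-2)$ and $u_1(\kappa_0)=p$. By (2), $D=c(u_1^2-h_1^2)$, so
$$
\mathcal R=\frac{\phi}{c}\cdot\frac{N}{u_1^2},\qquad \phi=\frac{cu_1^2}{D}=\frac1{1-(h_1/u_1)^2}.
$$
At $\kappa^\dagger$, (3) is an equality for $\mu=1$. Thus $h_1(\kappa^\dagger)>0$ and $\phi(\kappa^\dagger)=\rho$. Since $h_1$ is negative at $\kappa_0$ and at $\infty$, it has zeros $\kappa_\pm$ with $\kappa_0<\kappa_-<\kappa^\dagger<\kappa_+$. At these points $\phi=1$.

Let $\mathbf e,\mathbf e'$ be unit eigenvectors with eigenvalues $1,K$, and take
$$
\Theta_\star-\Theta_0=\big(\sqrt A\,\mathbf e+\sqrt{A'/K}\,\mathbf e'\big)\mathbf 1_q^\top,
\qquad\text{so that}\qquad N=1+Au_1^2+A'u_K^2 .
$$
On the first leg of the path, $A'=0$ and $A$ goes from $1/M$ to $M$. On the second, $A=M$ and $A'$ goes from $0$ to $M^2$. Below, $o(1)$ refers to $M\to\infty$ and is uniform in $\kappa\ge\kappa_0$ and along the path.

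(a) On the first leg, $N/u_1^2$ decreases with $\kappa$, so $\mathcal R(\kappa^\dagger)\ge\rho\,\mathcal R(\kappa_+)$. On the second, $B/u_1^2$ is nondecreasing, and $N=(1+o(1))B$ because $B\ge Mp^2$. So $\mathcal R(\kappa^\dagger)\ge(\rho-o(1))\mathcal R(\kappa_-)$.

(b) At the start, $N=1+o(1)$. For $\kappa\le\kappa^\dagger$,
$$
(1+o(1))\frac{\mathcal R(\kappa)}{\mathcal R(\kappa_+)}\ge\frac{D(\kappa_+)}{D(\kappa^\dagger)}=\rho\,\frac{u_1(\kappa_+)^2}{u_1(\kappa^\dagger)^2}\ge\rho .
$$

(c) At the end, $N=(1+o(1))M^2u_K^2$. With $y=1/u_K$, we have $D/u_K^2=-(c-1)y^2+2cy-c$. This increases in $y$ up to $y=c/(c-1)=1/u_K(\kappa_0)$. Hence $u_K^2/D$ increases on $[\kappa_0,\infty]$, and $\mathcal R(\kappa)\ge(1-o(1))\mathcal R(\kappa^\dagger)$ for $\kappa\ge\kappa^\dagger$. Now apply (a). ∎

*Proof of Theorem 1.* For $K\le4$ the lower bound is trivial. For $K>4$, move $\Theta_0$ along the path of Lemma 2. A continuous rule starts at or below $\kappa^\dagger$, or ends at or above it, or equals it somewhere. In each case its loss exceeds $\rho(K)-\epsilon$ at some point of the path.

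For the upper bound, choose the minimizer $\tilde\lambda$ of $\widetilde{\mathcal R}$. Lemma 1 gives
$$
\mathcal R(\tilde\lambda)\le\rho(K)\min\widetilde{\mathcal R}\le\rho(K)\min\mathcal R .
$$
The function $\widetilde{\mathcal R}$, with values in $(0,\infty]$, is jointly continuous in $\lambda$ and the problem. Its minimizer on the compact set $[0,\infty]$ is unique, and therefore depends continuously on the problem. ∎

The extremal design lies close to the interpolation threshold. A barrier also exists at every fixed $c<1$.

**Corollary 1.** *Among problems with a fixed rational ratio $c<1$, the best worst-case loss of continuous rules lies between*
$$
\frac1{(1+K^{-1/2})^2-c}\qquad\text{and}\qquad\frac1{1-c}.
$$
*Least squares satisfies the upper bound. As $K\to\infty$, ignoring the prior is thus worst-case optimal among continuous rules.*

*Proof.* We have $\mathcal R(0)=\sigma^2/(1-c)$ and $\min\mathcal R\ge\sigma^2$, which gives the upper bound.

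For the lower bound, take $H=\delta_K$, $\kappa^\dagger=\sqrt K$, and the first leg of the path above. Since $N/u_1^2$ decreases, $\mathcal R(\kappa^\dagger)/\mathcal R(\infty)\ge u_1(\kappa^\dagger)^2/D(\kappa^\dagger)$, which is the stated lower bound. At $A=1/M$, every $\kappa\le\kappa^\dagger$ has loss at least $(1-o(1))/D(\kappa^\dagger)$. At $A=M$, every $\kappa\ge\kappa^\dagger$ has loss at least $M(1-c)/4$. Conclude as in Theorem 1. ∎

**Data-driven rules.** Use the compact coordinate $\omega=\lambda/(1+\lambda)\in[0,1]$. A *selector* $\hat\omega$ is a measurable function of $(\mathbf X,\mathbf Y,\Theta_0)$. Call it *self-averaging* if, along every sequence satisfying Assumption 2, there are deterministic $\omega_n$ with $\hat\omega-\omega_n\to0$ in probability. Continuous formulas evaluated at concentrated statistics, as in [1], are the typical examples, but no continuity is assumed here. Let $\hat L=\mathcal E(\hat\omega)/\min\mathcal E$ be the realized loss.

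**Theorem 2 (Self-Averaging Selectors).** *Let $\epsilon>0$.*

*(i) Every self-averaging selector satisfies $\mathbb P(\hat L\ge\rho(K)-\epsilon)\to1$ along some sequence obeying Assumption 2, even if it is also given $\Sigma$ and $\sigma^2$.*

*(ii) Some self-averaging selector satisfies $\mathbb P(\hat L\le\rho(K)+\epsilon)\to1$ along every such sequence.*

*Proof.* We first make the convergence uniform. Away from $c=1$, $\mathcal R$ is finite and jointly continuous in $\omega$, $c$, and the measures $\frac1d\sum_i\delta_{\mu_i}$ and $\sum_is_i\delta_{\mu_i}$. For large $n$, the curves $\mathcal R$ thus lie in a compact set of positive functions in $C[0,1]$.

With probability tending to one, the nonzero eigenvalues of $\mathbf X\mathbf X^\top/n$ lie in a fixed compact subset of $(0,\infty)$ [17]. The singular value decomposition of $\mathbf X$ then shows that $\Theta_\lambda-\Theta_0$ and its $\omega$-derivative are uniformly $O_{\mathbb P}(1)$. Pointwise convergence therefore gives
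$$
\sup_\omega|\mathcal E-\mathcal R|\to0\quad\text{in probability}.\tag{4}
$$

(i) Assume $K>4$. Approximate the design of Lemma 2, taken with $\epsilon/2$, and follow its path by moving $\Theta_\star$. Let $\omega^\dagger$ correspond to $\kappa^\dagger$ in the limit design. The law of the data is continuous in $t$ in total variation, so $\pi_n(t)=\mathbb P_t(\hat\omega\le\omega^\dagger)$ is continuous. For each $n$, at least one of the following holds:

- $\pi_n(0)\ge1/2$, in which case take $t_n=0$;
- $\pi_n(1)\le1/2$, in which case take $t_n=1$;
- $\pi_n(t_n)=1/2$ for some $t_n$.

The resulting sequence satisfies Assumption 2. In the three cases, its deterministic equivalent obeys $\omega_n\le\omega^\dagger+o(1)$, $\omega_n\ge\omega^\dagger-o(1)$, and $\omega_n=\omega^\dagger+o(1)$, respectively. Lemma 2, the joint continuity of $\mathcal R$, and (4) give the claim.

(ii) Hold out $\lceil\sqrt n\rceil$ samples, and let $\hat{\mathcal R}(\omega)$ be the validation error per output of the fit on the others. Given the training part, the residuals and their $\omega$-derivatives are Gaussian with variances that are uniformly $O_{\mathbb P}(1)$. Hence $\int_0^1(\hat{\mathcal R}')^2\,d\omega=O_{\mathbb P}(1)$, which gives equicontinuity. Chebyshev's inequality and (4) then yield $\sup_\omega|\hat{\mathcal R}-\mathcal R|\to0$ in probability.

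For positive $f\in C[0,1]$ and $\eta=\epsilon/(2\rho(K))$, define
$$
\Phi(f)=\frac{\int_0^1\omega\,\psi\,d\omega}{\int_0^1\psi\,d\omega},\qquad \psi=\big((1+\eta)\min f-f\big)_+ .
$$
This functional is continuous. By compactness, $\hat\omega=\Phi(\hat{\mathcal R})$ is self-averaging with $\omega_n=\Phi(\mathcal R)$. The point $\omega_n$ lies between two points where $\widetilde{\mathcal R}\le\mathcal R\le(1+\eta)\min\mathcal R$. By Lemma 1 its loss is at most $(1+\eta)\rho(K)$, and (4) finishes the proof. ∎

The minimizer of $\hat{\mathcal R}$ has $\hat L\to1$, so optimal tuning is possible. Theorem 2 says that for $K>4$, no selector that is always asymptotically optimal can always have a deterministic equivalent.

## 4. Special Case of the Isotropic Rule

For $\Sigma=I$, the minimizer of (1) is
$$
\lambda_{\rm iso}=c\sigma^2/S ,
$$
as in [4, 5]. The expression printed in [1] has the factor $1/(1-c)$ and does not minimize (1), so we study the corrected one. Both are continuous, so Corollary 1 applies to either.

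**Theorem 3 (Isotropic Rule).** *The worst-case loss of $\lambda_{\rm iso}$ lies between $(K+1)/4$ and $(2+\sqrt K/2)^2$. Its ratio to $\rho(K)$ tends to $2$ as $K\to\infty$.*

*Proof.* For the lower bound, take $H=\delta_K$, $c=1+1/K$ and $N=\sigma^2+u_1^2$. Then $\kappa_0=1$ and $D(\kappa_0)=1/(K+1)$. As $\sigma\to0$, we get $\mathcal R(\lambda_{\rm iso})\to(K+1)/4$ and $\mathcal R(\infty)\to1$.

**Reduction to two eigenvalues.** Change the units of features and responses so that $S=1$ and $\lambda_{\rm iso}$ corresponds to $\kappa=1$. The loss is unchanged, and eigenvalue ratios still lie in $[1/K,K]$. By (1),
$$
N(\kappa)=\sum_is_i\big[\sigma^2+\mu_iu_{\mu_i}(\kappa)^2\big],\qquad
D(\kappa)=\frac1n\sum_i\big[\sigma^2+v_{\mu_i}(1)-v_{\mu_i}(\kappa)^2\big].
$$
At $\kappa=1$, both brackets equal $\sigma^2+g_{\mu_i}$, where $g_\mu=\mu/(1+\mu)^2$.

Fix $\kappa\in(\kappa_0,\infty)$. Bound $N(1)/N(\kappa)$ and $D(\kappa)/D(1)$ by their largest termwise ratios, attained at eigenvalues $a$ and $b$ respectively. Put $z=1/\kappa-1$, $\theta=\sigma^2/g_b$, $\gamma=g_a/g_b\in[1/K,K]$, and
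$$
y=\frac{u_a(\kappa)}{u_a(1)}=\Big(1+\frac{az}{1+a}\Big)^{-1},\qquad
x=\frac{u_b(\kappa)}{u_b(1)}=\Big(1+\frac{bz}{1+b}\Big)^{-1}.
$$
Then
$$
\frac{\mathcal R(1)}{\mathcal R(\kappa)}\le F:=\frac{\theta+\gamma}{\theta+\gamma y^2}\cdot\frac{\theta+\xi}{\theta+1},
$$
where
$$
\xi=\frac{v_b(1)-v_b(\kappa)^2}{g_b}=2x-1-\frac{(x-1)^2}b=x^2\Big(1-\frac{bz^2}{1+b}\Big).
$$
In particular $F>0$, $\xi\le1+b$ and $\xi\le2x-1\le x^2$.

**Case $x\le y$.** By Cauchy–Schwarz,
$$
(\theta+\xi)(\theta+1)\le(\theta+x)^2\le(\theta+y)^2\le(\theta+\gamma^{-1})(\theta+\gamma y^2).
$$
Hence $F\le(\theta+\gamma)(\theta+\gamma^{-1})/(\theta+1)^2\le1+K/4$.

**Case $x>y$ and $\kappa>1$.** Here $a<b$, $1<y<x\le\kappa$ and $\xi\ge1$. If $ab\le1$, then $b\le\sqrt K$ and $F\le\xi\le1+\sqrt K$.

If $ab>1$, then $\gamma\ge1$. Since $F$ decreases in $\gamma$, we get $F\le(\theta+\xi)/(\theta+y^2)\le\max(1,\xi/y^2)$. Moreover,
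$$
\frac{\sqrt\xi}{y}=\frac{\sqrt\xi+a\sqrt\xi/\kappa}{1+a}\le\frac{1+\sqrt{Ka}+a}{1+a}\le1+\frac{\sqrt K}2 .
$$

**Case $x>y$ and $\kappa<1$.** Here $a>b$ and $y<x<1$. Write $1/y=1+m\zeta$, where
$$
\zeta=z\sqrt{\frac b{1+b}},\qquad m^2=\frac{a^2}{(1+a)^2}\Big(1+\frac1b\Big)\le1+Kg_a\le1+\frac K4 .
$$
If $\zeta\le1$, then $F\le y^{-2}\le(1+m)^2$. If $\zeta>1$, then $1-\xi\ge\max(1,x^2\zeta^2)$, and three subcases remain.

- Suppose $x\ge1/2$. Apply $1-w\le1/(4w)$ with $w=(1-\xi)/(\theta+1)$ to get
$$
F\le1+\frac{\gamma(\theta+1)}{4(1-\xi)(\theta+\gamma y^2)}\le1+\frac{\max(\gamma,y^{-2})}{4(1-\xi)}\le1+\max\Big(\frac K4,(1+m)^2\Big).
$$
- Suppose $x<1/2$ and $b\le1/4$. Then $\xi\le-1$, so $F\le1+\gamma\frac{\theta-1}{\theta(\theta+1)}\le1+K/4$.
- Suppose $b>1/4$. Since $\xi<0$, we have $F\le\max(1,\gamma)\le1+1/b\le5$.

Each bound above is at most $5+\sqrt K+K/4\le(2+\sqrt K/2)^2$. ∎

## 5. Extension to Discontinuous Rules

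A formula with case distinctions can jump over the barrier. What limits it is how much it knows about the mismatch. A *$k$-scalar rule* sees $(n,\Sigma,\sigma^2)$ and $k$ sums $\sum_if_{li}s_i$, $l=1,\dots,k$. The weights $f_{li}>0$ may depend on $(n,\Sigma,\sigma^2)$, and the output is an arbitrary function of this information.

**Theorem 4 (Scalar Summaries).** *For all $k\ge1$ and $K\ge1$, the best worst-case loss of $k$-scalar rules lies between $K^{2/(3k)}/400$ and $4K^{2/(3k)}$. The single scalar $S$ suffices for loss at most $20K^{2/3}$.*

A bounded loss thus requires order $\log K$ scalars, and that many suffice.

*Proof.* Put $T=K^{1/(3k)}$ and $\bar v_i=v_{\mu_i}(\kappa_0)$. We have $1=(1-c)_++\frac1n\sum_i\bar v_i$. For $\kappa\ge\kappa_0$ we also have $\bar v_iu_{\mu_i}\le\bar v_i-v_{\mu_i}^2\le2\bar v_iu_{\mu_i}$. Hence
$$
G\le D\le2G,\qquad G=(1-c)_++\frac1n\sum_i\bar v_iu_{\mu_i}.\tag{5}
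$$
Since $G/\kappa$ decreases, $G\ge u_K$ and $D\le1$,
$$
\frac{D(\kappa')}{D(\kappa)}\le\min\Big(\frac{2\kappa'}\kappa,\ 1+\frac K\kappa\Big)\qquad\text{for }\kappa_0\le\kappa\le\kappa'\le\infty.\tag{6}
$$

**Lower bound.** We may assume $T\ge2$. Let $Z=\sum_{j=0}^kT^{2j}$, and define a limit design by
$$
c\,H(\{T^{3j}\})\,v_{T^{3j}}(1)=T^{2j}/Z,\qquad j=0,\dots,k .
$$
Then $\kappa_0=1$ and $ZG=\sum_jT^{2j}u_{T^{3j}}$. We use mismatches with $B=\sum_jw_jB_j$ and $w_j\ge0$, where
$$
B_0=T^2u_1^2,\qquad B_j=T^{2j+2}u_{T^{3j-1}}^2\quad(1\le j\le k).
$$
Cover $[1,\infty]$ by the blocks $I_j=[T^{3j-2},T^{3j+1}]$, with $I_0$ cut at $1$ and $I_k$ extended to $\infty$.

For $\kappa\in I_j$, put $\chi=\min(1,\kappa T^{-3j})\ge T^{-2}$. The terms of $ZG$ with index below, equal to and above $j$ contribute at most $\frac43$, $1$ and $2$ times $T^{2j}\chi$. Also $B_j\ge\frac14T^{2j+2}\min(1,T\chi)^2\ge\frac14T^{2j+2}\chi$. By (5),
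$$
B_j/D\ge ZT^2/40\quad\text{on }I_j .
$$
At $\kappa=T^{3i}$ we have $ZG\ge T^{2i}/2$ and $\sum_{j\ne i}B_j\le(\frac43+\frac{16}{15})T^{2i}$. So $\sum_{j\ne i}B_j/D\le4.8Z$ there.

Ignoring the noise, we obtain the following statement. If $w\in[0,2]^{k+1}$ has a zero coordinate and $w_j\ge1$, then every $\kappa\in I_j$ has loss at least $T^2/384$. The same holds for positive multiples of $w$.

The $k$ scalars are linear in $w\in\mathbb R^{k+1}$, so they all vanish on some $\mathbf z\ne0$. Their weights are positive, so $\mathbf z$ has entries of both signs. Rescale it so that its largest entry is $z_j=1$ and its smallest is $z_i=-\beta\in[-1,0)$. Let $\mathbf b$ equal $\beta$ outside $\{i,j\}$ and $0$ on $\{i,j\}$, and set
$$
w=\mathbf z_++\mathbf b,\qquad w'=(-\mathbf z)_++\mathbf b .
$$
Since $w-w'=\mathbf z$, the rule returns the same $\kappa$ for $Mw$ and $Mw'$. The statement above applies to $w$ on the block $I_j$, and to $w'/\beta$ on every other block. Letting $M\to\infty$ makes the noise negligible and proves the lower bound.

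**Upper bound.** Observe $B(\kappa_j)$ at $\kappa_j=T^{3j-2}\max(1,\kappa_0)$ for $j=1,\dots,k$. Each $\kappa_j$ is a candidate, scored by its exact risk.

If $\kappa_0<1$, then $\kappa_1=T$. In that case also take every $\kappa\in[\kappa_0,1]$ as a candidate, scored by $(\sigma^2+4\kappa^2B(T))/D(\kappa)$. This score lies between $\mathcal R(\kappa)$ and $4T^2\mathcal R(\kappa)$, because $\kappa/T\le u_\mu(\kappa)/u_\mu(T)\le2\kappa$.

Every $\kappa\ge\max(1,\kappa_0)$ lies in some $[\kappa_j/T,T^2\kappa_j]$, or beyond $\kappa_k$. By the monotonicity of $N/\kappa^2$ and by (6), some $j$ then has $\mathcal R(\kappa_j)\le2T^2\mathcal R(\kappa)$. The candidate with the smallest score therefore has loss at most $4T^2$.

**Using only $S$.** Let $T=K^{1/3}$ and $\kappa_*=\max(\kappa_0,\sigma/\sqrt S)$. Since $B(\kappa)\le S\kappa^2$, every $\kappa\in[\kappa_0,\kappa_*]$ has $\mathcal R(\kappa_*)\le2\mathcal R(\kappa)$. It suffices to come within a factor $10T^2$ of each $\kappa\ge\kappa_*$.

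If $\kappa_*\ge1$, choose $T\kappa_*$. As above, this loses at most $2T^2$.

If $\kappa_*<1$ and $\kappa_*^2\ge T^2D(\kappa_*)$, choose $T$. By (6), $1/D(T)\le2T^2$, which handles $\kappa\ge T$. For $\kappa_*\le\kappa\le T$,
$$
\frac{\mathcal R(T)}{\mathcal R(\kappa)}\le\frac{T^2}{\kappa^2}\cdot\frac{2\kappa D(\kappa_*)}{\kappa_*}\cdot2T^2\le4T^2 .
$$

Otherwise choose $\kappa_*$. Then $D(\kappa)/D(\kappa_*)\le\min(2\kappa/\kappa_*,T^2/\kappa_*^2)$. We have $u_\mu(\kappa_*)/u_\mu(\kappa)\le\kappa_*+\kappa_*/\kappa$, $S/B(\kappa)\le4\max(1,K/\kappa^2)$ and $\sigma^2\le\min(S\kappa_*^2,N(\kappa))$. These give
$$
\frac{B(\kappa_*)}{N(\kappa)}\le2\kappa_*^2+\frac{2\kappa_*^2}{\kappa^2},\qquad
\frac{\sigma^2}{N(\kappa)}\le\max\Big(4\kappa_*^2,\frac{2\sqrt K\kappa_*}{\kappa}\Big).
$$
Multiplying by the bound on $D(\kappa)/D(\kappa_*)$ yields $\mathcal R(\kappa_*)/\mathcal R(\kappa)\le2T^2+4+4T^2\le10T^2$. ∎

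**Local search.** Accepting an arbitrary local minimum of $\mathcal R$ has unbounded loss once $K>5$. Take $H=\delta_K$ and $N=\sigma^2+u_1^2$. At $\kappa=K$,
$$
\frac12\frac{d\log\mathcal R}{d\log\kappa}\le\frac1{K+1}-\frac c{8-2c},
$$
which is negative for $c<1$ close to $1$. The derivative is positive for large $\kappa$. So there is a local minimum beyond $K$ with risk at least $1/4$, whereas $\mathcal R(0)=\sigma^2/(1-c)\to0$ as $\sigma\to0$. By Lemma 1, the only local minimum of $\widetilde{\mathcal R}$ loses at most $\rho(K)$.

## 6. Conclusion and Outlook

For $K\ge4$, continuous and self-averaging tuning of the prior weight costs exactly a factor $K^2/(8(K-2))$ in the worst case. The isotropic closed form is asymptotically within a factor two of this limit, and knowing the teacher does not help a continuous rule go below it. Larger gains require rules that jump, and $k$ scalars then give loss of order $K^{2/(3k)}$.

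The exact constant at a fixed aspect ratio and finite $K$ remains open, as do the sharp constants in Theorem 4. We have also not treated negative penalties, or non-Gaussian features in Theorem 2.
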